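# Regret Beyond Two Actions: The Evolution of Choice Principles in Larger Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galeazzi and Franke found that, among four preference types who play a security strategy in random symmetric $2\times2$ games, only the regret type is evolutionarily stable. We study the same competition in larger games. If payoffs are i.i.d. with finite mean and a log-convex density, such as a uniform or exponential one, regret minimization strictly outperforms maximin for every number of actions and every number of players. It also outperforms an infinite family of intermediate types. The distributional assumption cannot simply be dropped. For two players and sufficiently many actions, we also identify all stable types among the original four. They are the regret and altruistic types if payoffs are uniform on $[0,1]$. They are the altruistic and competitive types if payoffs are uniform on a fixed set $\{0,\dots,N\}$ with $N\ge2$.

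## 1 Preamble

> *Human rational behavior [...] is shaped by a scissors whose two blades are the structure of task environments and the computational capabilities of the actor.* [Sim90]

An agent who cannot assign probabilities to what others will do may guard against the worst payoff, or against the worst regret [Sav51]. Both policies have axiomatic foundations [Mil54]. An evolutionary comparison asks which of them earns more over the problems the agent actually meets. Any answer is then partly a statement about those problems, and one should ask how much of it remains when they change. The change considered here is an elementary one: the agent has more than two options.

## 2 Intro

Galeazzi and Franke [GF15] let general transformations of payoffs compete across randomly drawn games. Their Proposition 1 concerns security players of four types: actual payoff, altruistic, competitive and regret. It states that only the regret type is evolutionarily stable in symmetric $2\times2$ games with i.i.d. payoffs from $\{0,\dots,N\}$.

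These games are unusually favorable to regret. In a $2\times2$ matrix, minimizing the worst regret amounts to choosing the row with the larger sum, so a regret minimizer behaves like an expected payoff maximizer with a flat belief. This equivalence is lost in larger matrices.

We show that the advantage of regret over maximin survives its loss. For log-convex payoff densities with finite mean, it holds for all numbers of actions and players (Proposition 1). The proof rests on an exact formula for the fitness difference. For uniform payoffs on $[0,1]$, regret also resists altruistic and competitive invaders in all sufficiently large two-player games (Proposition 3).

The claim that regret is the *only* stable type among the four does not extend. In those same large games the altruistic type is stable too. With uniform payoffs on a fixed integer grid of at least three points, regret eventually loses its stability altogether (Proposition 4).

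## 3 Evolution of preferences

In models of preference evolution, subjective utilities determine behavior while material payoffs determine reproduction ([DEY07], [AW13]). We use the version of [GF15], in which a type supplies a subjective utility for every game in a class. Related models of selection across games are studied in [Ger07] and, computationally, in [LS21].

The closest later work is [GF17] and [Gal17], which develop the framework and compare regret with actual payoffs under more general imprecise beliefs. To our knowledge, the analytic dominance results there remain confined to $2\times2$ games. Galeazzi and Galeazzi [GG21] compare decision criteria over various classes of decision problems by Monte Carlo simulation, and find maximin consistently at a disadvantage. Our contribution is to prove such a comparison for games of arbitrary size, and to locate some of its limits. We do not treat intermediate degrees of imprecision.

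## 4 The model

A symmetric game has $d\ge2$ players and $n\ge2$ actions. Its payoff matrix $X$ has a row for each action and a column for each multiset of $d-1$ actions of the co-players. There are thus $m=\binom{n+d-2}{d-1}\ge2$ columns, and $m=n$ when $d=2$. The entries are i.i.d. with finite mean. Write $M_j=\max_iX_{ij}$.

### Subjective preference types

A preference type $\tau$ turns $X$ into a matrix $Z^\tau$ of subjective utilities. The four types of [GF15] are:

- actual payoff type: $Z^{\pi}_{ij}=X_{ij}$;
- regret type: $Z^{reg}_{ij}=X_{ij}-M_j$;
- altruistic type, for $d=2$: $Z^{alt}_{ij}=X_{ij}+X_{ji}$;
- competitive type, for $d=2$: $Z^{com}_{ij}=X_{ij}-X_{ji}$.

For each strictly increasing $u:\mathbb R\to\mathbb R$ we add an *aspiration type*,
$$Z^u_{ij}=\min\{X_{ij}-M_j,\ u(X_{ij})\}.$$
For example, with $u(x)=x-\theta$ a payoff is measured against the larger of $M_j$ and an aspiration level $\theta$. As $\theta$ rises, this player's behavior passes from regret minimization to maximin.

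### Epistemic types

As in [GF15], a player is either radically uncertain or holds a flat belief about the co-player. All players are radically uncertain except in Corollary 2.

### Choice principles

A radically uncertain player of type $\tau$ gives row $i$ the *score* $\min_jZ^\tau_{ij}$ and plays a row of highest score. Ties are broken uniformly at random, independently across players. A player with a flat belief maximizes the row average of $Z^\tau$. We identify types that almost surely behave alike.

Fitness is expected material payoff under random matching. A type $\tau$ is *evolutionarily stable* in a set of types if, for every other type $\sigma$ in the set, $\tau$ is strictly fitter than $\sigma$ in mixtures of the two with a sufficiently small positive share of $\sigma$ [May82].

For $d=2$, let $U(\sigma,\tau)$ be the expected payoff of $\sigma$ against $\tau$. Then $\tau$ is stable if $U(\tau,\tau)>U(\sigma,\tau)$ for all $\sigma\ne\tau$, and unstable if one of these inequalities is strictly reversed.

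## 5 Results

### Radical uncertainty

**Proposition 1.** *Let $n,d\ge2$. Let payoffs be i.i.d. with finite mean and a density $f$ that is positive on an open interval and zero elsewhere. Assume that $\log f$ is convex on this interval, or that $n=2$. Let $\Lambda$ consist of the regret type, the actual payoff type and all aspiration types.*

*Against any co-players from $\Lambda$, the regret type earns strictly more than the actual payoff type, and strictly more than every aspiration type that is not behaviorally equivalent to it. Hence it is the only evolutionarily stable type in $\Lambda$.*

*Proof.* See Appendix A.

Log-convex densities include the uniform, exponential and Pareto densities, and the gamma and Weibull densities with shape at most one. The proof shows that fitness within $\Lambda$ does not depend on the composition of the population. Under the replicator dynamics on any finite subset of $\Lambda$, the regret type therefore takes over from every state in which it is present.

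For two actions the shape of the density is irrelevant. For many actions it matters.

**Proposition 2.** *Let $d=2$. For every sufficiently large $n$ there is a payoff density, positive on a bounded open interval and zero elsewhere, under which the actual payoff type earns strictly more than the regret type against either of the two.*

*Proof.* See Appendix A.

### Full competition

Altruistic and competitive players use the co-player's payoffs, so fitness now depends on who meets whom.

**Proposition 3.** *Let $d=2$ and let payoffs be i.i.d. uniform on $[0,1]$. There is $n_0$ such that, for all $n\ge n_0$, the evolutionarily stable types in $\{\pi,reg,alt,com\}$ are exactly $reg$ and $alt$. Each is the unique best reply to itself in this set.*

*Proof.* See Appendix B.

Against regret minimizers, altruistic and competitive invaders lose by at least a constant multiple of $(\log n/n)^{3/2}$. Altruists are stable for a different reason. They avoid actions with a low diagonal payoff, and two altruists tend to choose the same action.

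### Integer payoffs

For the uniform integer payoffs used in [GF15], the outcome depends on whether $N$ or $n$ is the large parameter.

**Corollary 1.** *Let $d=2$ and let payoffs be i.i.d. uniform on $\{0,\dots,N\}$. For every $n\ge2$ there is $N_0(n)$ such that, for $N\ge N_0(n)$, the regret type earns strictly more than the actual payoff type against either of the two. If also $n\ge n_0$, the stable types in $\{\pi,reg,alt,com\}$ are exactly $reg$ and $alt$.*

*Proof.* See Appendix C.

**Proposition 4.** *Let $d=2$ and let payoffs be i.i.d. uniform on $\{0,\dots,N\}$, with $N\ge2$ fixed. For all sufficiently large $n$, the stable types in $\{\pi,reg,alt,com\}$ are exactly $alt$ and $com$.*

*Proof.* See Appendix C.

### Variable epistemic types

For $2\times2$ games, [GF15] treats perfectly correlated epistemic types analytically and independent ones numerically. For the competition between regret and actual payoffs, both cases follow for every $n$.

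**Corollary 2.** *Assume the hypotheses of Proposition 1, with $d=2$. Let each player be radically uncertain with probability $p>0$ and hold a flat belief otherwise. The pair of epistemic types is independent of the game and of the preference types, but its components may be arbitrarily correlated. Then $reg$ is the only evolutionarily stable preference type in $\{\pi,reg\}$.*

*Proof.* See Appendix A.

## 6 Conclusion

Under log-convex payoff densities with finite mean, regret minimization beats maximin in symmetric games of every size. Its success therefore does not depend on its agreement with expected payoff maximization in $2\times2$ games. Its position among other-regarding types is more fragile. In large two-player games it shares stability with altruism under continuous uniform payoffs, and loses stability on a fixed grid.

We have not computed $n_0$ or $N_0(n)$. The four-type competition for $3\le n<n_0$, and for grids that grow with $n$, is left open.

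## Appendix

### A. Regret against maximin

Let $S_i=\sum_jX_{ij}$. Call a choice principle *column-blind* if permuting the columns of $X$ does not affect its choice; this is part of the symmetry axiom of [Mil54]. All types in $\Lambda$ are column-blind.

**Lemma 1.** *If all players are column-blind, a player of type $\tau$ has expected payoff $g(\tau)=\mathbb E S_I/m$, where $I$ is the row she chooses.*

*Proof.* Let $J$ be the column selected by the co-players. Permuting the columns by a fixed $\gamma$ preserves the law of $X$ and all choice probabilities. Hence $\mathbb EX_{IJ}=\mathbb EX_{I\gamma(J)}$. Average over $\gamma$. ∎

Suppose now that payoffs have a density as in Proposition 1, not necessarily log-convex. Put
$$r_i=\max_j(M_j-X_{ij}),\qquad s_i=\min_jX_{ij}.$$
Outside a null set, which we ignore, the $r_i$ are distinct, the $s_i$ are distinct, and each $s_i$ and each positive $r_i$ is attained in a single column.

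Call a row *efficient* if no other row has both smaller $r$ and larger $s$. List the efficient rows as $i_1,\dots,i_L$ in order of increasing $r$. Then $s$ also increases along the list. The regret type chooses $i_1$ and the actual payoff type chooses $i_L$.

Call a consecutive pair in the list a *step*. A pair $(i,i')$ of distinct rows is a step if and only if
$$\{k:\ s_k\ge s_i,\ r_k\le r_{i'}\}=\{i,i'\}.\tag{1}$$
Indeed, (1) gives $r_i<r_{i'}$ and $s_i<s_{i'}$, and excludes any row that dominates one of the two or lies between them. Conversely, a third member of the set would equal, or be dominated by, an efficient row strictly between $i$ and $i'$.

For a step $(i,i')$, let $l$ be the column in which $r_{i'}$ is attained, and set
$$s=s_i,\qquad t=r_{i'}>0,\qquad s'=X_{i'l}>s,\qquad \chi=\mathbf 1\{X_{il}=M_l\}.$$
Finally, for $Y$ with density $f$, let $\eta_t(s)=\mathbb E[Y-s\mid s\le Y\le s+t]$.

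**Lemma 2.** *For every measurable $h:\mathbb R^2\to\{0,1\}$,*
$$\mathbb E\sum_{\text{steps}}h(s,t)(S_i-S_{i'})=\mathbb E\sum_{\text{steps}}h(s,t)\big[\chi t+(1-\chi)\eta_t(s')-\eta_t(s)\big].\tag{2}$$
*If steps with $h=1$ occur with positive probability, so do steps with $h=\chi=1$.*

*Proof.* At a step, $s_i$ is not attained in column $l$. Otherwise $s_i<s_{i'}$ would give $X_{il}<X_{i'l}$, while $r_i<r_{i'}$ gives the opposite. By symmetry it therefore suffices to consider the event $E$ that $(1,2)$ is a step, $s_1$ is attained in column 1, and $r_2$ is attained in column 2.

Define on the whole sample space $s=X_{11}$, $s'=X_{22}$ and $t=M_2-X_{22}$. A row $k$ has $s_k\ge s$ and $r_k\le t$ exactly when $X_{kj}\ge\max\{s,M_j-t\}$ for all $j$. By (1), $E$ is the event that

1. $s\le s'$ and $M_1\le s+t$, and
2. rows 1 and 2, and no others, satisfy $X_{k1}\ge s$, $X_{k2}\ge s'$, and $X_{kj}\ge\max\{s,M_j-t\}$ for all $j\ge3$.

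We compute $\mathbb E[h\mathbf 1_E(X_{1j}-X_{2j})]$ for each $j$. All terms are integrable because payoffs have finite mean.

*Columns $j\ge3$.* Exchanging $X_{1j}$ and $X_{2j}$ preserves the law of $X$, the event $E$, and $s$ and $t$. The contribution is zero.

*Column 1.* Fix all entries except $X_{21}$. Then $E$ is either impossible or equivalent to $X_{21}\in[s,s+t]$. The contribution is $-\mathbb E[h\mathbf 1_E\,\eta_t(s)]$.

*Column 2.* If $X_{12}=M_2$, then $X_{12}-X_{22}=t$. If $X_{12}<M_2$, then $t$ is determined by the other entries. Given those entries, $E\cap\{X_{12}<M_2\}$ is either impossible or equivalent to $X_{12}\in[s',s'+t)$. The contribution is $\mathbb E[h\mathbf 1_E(\chi t+(1-\chi)\eta_t(s'))]$.

Adding up gives (2). For the last claim, let $k\ge3$. Exchanging $X_{12}$ and $X_{k2}$ maps $E\cap\{X_{k2}=M_2\}$ into $E\cap\{X_{12}=M_2\}$, since both entries are at least $s'$. This exchange preserves probability, $s$ and $t$. ∎

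**Proof of Proposition 1.** If $\chi=1$, the bracket in (2) equals $t-\eta_t(s)>0$. When $n=2$ this is the only case.

Suppose $\chi=0$ and $f$ is log-convex. Since $s<s'$ and $s'+t=M_l$, both $[s,s+t]$ and $[s',s'+t]$ lie where $f$ is positive. Log-convexity makes $f(s'+v)/f(s+v)$ nondecreasing in $v\in[0,t]$. Reweighting a distribution by a nondecreasing function cannot lower its mean, so $\eta_t(s')\ge\eta_t(s)$.

The bracket is thus always nonnegative. By the last claim of Lemma 2, (2) is strictly positive whenever steps with $h=1$ have positive probability.

For $h\equiv1$, the left side of (2) telescopes to $m(g(reg)-g(\pi))$. To see that steps have positive probability, take the matrix with rows $(1,9,5,\dots,5)$ and $(3,4,5,\dots,5)$ and all other rows zero. Regret selects the first row and maximin the second. This remains true near an increasing affine image of the matrix whose entries lie where $f>0$. Hence $g(reg)>g(\pi)$.

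An aspiration type gives row $i$ the score $\min\{-r_i,u(s_i)\}$, so it chooses an efficient row. At a step, it strictly prefers $i'$ if $u(s)+t<0$, and strictly prefers $i$ if $u(s)+t>0$. Equality has probability zero, because $t$ is a difference of two entries outside the column of $s$. Since $u(s)+t$ increases along the list, the chosen row is reached from $i_1$ by taking exactly the steps with $u(s)+t<0$.

With $h=\mathbf 1\{u(s)+t<0\}$, the left side of (2) is therefore $m(g(reg)-g(u))$. It is positive unless the two types almost surely choose alike. Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** Let $X_{ij}=Y_{ij}+n^{-3}V_{ij}$, with all variables independent and $V_{ij}$ uniform on $[0,1]$. Let $Y_{ij}$ equal 0 with probability $4/n$, equal 3 with probability $n^{-3}$, and equal 1 otherwise. Row sums of $X$ and $Y$ differ by at most $n^{-2}$.

Except with exponentially small probability, some row of $Y$ contains no zero, and maximin then chooses such a row. So $ng(\pi)\ge n-o(1/n)$.

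Let $T$ count the threes in $Y$. Every row sum of $Y$ is at most $n+2T$. If $T=1$, regret chooses the row containing the three, whose conditional expected sum is at most $3+(n-1)(1-4/n)=n-2+4/n$. Moreover,
$$\mathbb P(T=1)\sim1/n,\qquad \mathbb E[T;\,T\ge2]\le\mathbb E[T(T-1)]\le n^{-2}.$$
Hence $ng(reg)\le n-(2+o(1))/n$, and $g(reg)<g(\pi)$ for large $n$. Mixing in a sufficiently small weight of the uniform law on $(0,4)$ preserves this inequality and makes the density positive on that interval. Apply Lemma 1. ∎

**Proof of Corollary 2.** With a flat belief, both preference types maximize $S_i$ ([GF15], Remark 1), which is a column-blind principle. Apply Lemma 1 conditionally on the epistemic types. Against either preference type, the fitness difference is $p(g(reg)-g(\pi))>0$. ∎

### B. Large games with uniform payoffs

Here $d=2$, payoffs are uniform on $[0,1]$, and $n$ is large. Add 1 to $Z^{reg}$ and $Z^{com}$, which changes no choices. Then $Z^{reg}_{ij}\ge X_{ij}$. For $\tau\in\{alt,com\}$, $i\ne j$ and $0\le v\le\frac12$, we have $\mathbb P(Z^\tau_{ij}<\sqrt{2v})=v$. Set
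$$\ell=\log n,\qquad a=0.9\,\ell/n,\qquad b=20\,\ell/n,\qquad\kappa=(\ell/n)^{3/2},$$
$$(a_\tau,b_\tau)=\begin{cases}(a,\,2b)&\text{for }\tau\in\{\pi,reg\},\\(\sqrt{2a},\,\sqrt{2b})&\text{for }\tau\in\{alt,com\}.\end{cases}$$

Let $w_\tau(i)$ be the probability, given $X$, that $\tau$ plays row $i$. Let $q_\tau$ be the second-highest $\tau$-score, counted with multiplicity.

A row is a *$\tau$-contender* if its $\tau$-score is at least $a_\tau$. Every $\pi$-contender is a $reg$-contender. A matrix is *typical* if all column maxima exceed $1-b$ and, for each of the four types, all scores are below $b_\tau$ and at least three rows are contenders.

**Lemma 3.** *$X$ is typical with probability $1-O(n^{-10})$. The same holds after setting $X_{12}$ and $X_{21}$ to $\frac12$, after setting $X_{11}$ to $\frac12$, and after deleting row and column 1.*

*Proof.* The conditions on column maxima and the upper bounds on scores follow from $(1-b)^{n-2}=O(n^{-20})$ and a union bound. For $reg$, use $X_{ij}<b$ together with $M_j>1-b$.

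To find contenders for $\tau\in\{\pi,alt,com\}$, let $V$ consist of the last $\lceil n^{0.95}\rceil$ indices. Call $\{i,j\}\subseteq V$, possibly with $i=j$, bad if $Z^\tau_{ij}$ or $Z^\tau_{ji}$ is below $a_\tau$. These events are independent, and their expected number is $O(|V|^2a+|V|\sqrt a)=o(|V|)$. By Chernoff's bound, at least half the indices of $V$ belong to no bad set, except with probability $e^{-\Omega(|V|)}$.

Each such row meets the threshold in all columns outside $V$ independently, with probability at least $(1-a)^n\ge n^{-0.9}/2$. Fewer than three do so with probability $e^{-\Omega(n^{0.05})}$. The three modifications do not affect these bounds. ∎

**Lemma 4.** *Take $h\le3$ distinct requirements of the form "row $i$ is a $\tau$-contender", with $i\le3$ and no row required for both $\pi$ and $reg$. They imply an event of probability $O(n^{-0.9h})$ that is independent of the top-left $3\times3$ block. The same event serves if this block is altered, or if some requirements refer to the matrix with row and column 1 deleted.*

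*Proof.* Keep only the conditions $Z^\tau_{ij}\ge a_\tau$ with $j\ge4$, and weaken them by replacing $M_j$ with $\max_{k\ge4}X_{kj}$. The conditions for different $j$ then involve disjoint sets of entries, all outside the block.

For a given $j$, each condition fails with probability at least $a-1/(n-2)$. Any two fail together with probability $O(a^{3/2})=o(1/n)$. So all conditions hold with probability at most $(1-ha+O(1/n))^{n-3}=O(n^{-0.9h})$. ∎

For $\tau\in\{alt,com\}$ and $0\le q\le1$, direct integration gives
$$\mathbb E\big[(X_{12}-\tfrac12)\mathbf 1\{Z^\tau_{12}>q\}\big]=\psi(q):=\frac{q^2}4-\frac{q^3}6\ge0.$$
Put $\Psi_\tau=\mathbb E[\psi(q_\tau);\ a_\tau\le q_\tau\le b_\tau]$.

**Lemma 5.** *Let $\tau\in\{alt,com\}$, and let $C(v)$ count the rows with $\tau$-score at least $\sqrt{2v}$. Uniformly for $a\le v\le b$, the law of $C(v)$ is within $O(\ell n^{-0.9})$ in total variation of the Poisson law with the same mean. Moreover, for large $n$,*
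$$\Psi_\tau\le\tfrac12\mathbb Eq_\pi-\kappa/3,\qquad\text{and}\qquad g(\pi)=\tfrac12+\tfrac12\mathbb Eq_\pi.\tag{3}$$

*Proof.* We use the Stein–Chen coupling bound ([BHJ92], Theorem 1.B). If $C$ is a sum of indicators $I_i$, and $C_i$ is coupled to $C$ and has the law of $C-1$ given $I_i=1$, then the distance from $C$ to the Poisson law with its mean is at most $\max_i\mathbb E|C-C_i|$.

To condition on row 1 being counted, resample each pair $(X_{1j},X_{j1})$, and the entry $X_{11}$, that violates the threshold for row 1, until it no longer does. Another row $j$ changes status only if its pair with row 1 is resampled and it meets the threshold in its other $n-2$ off-diagonal positions. Thus
$$\mathbb E|C-C_1|\le(1-v)^{n-1}+(n-1)v(1-v)^{n-2}=O(\ell n^{-0.9}).$$
The other rows are symmetric, which proves the first claim.

Let $\Phi(\lambda)=1-e^{-\lambda}-\lambda e^{-\lambda}$. Since $\Phi$ is increasing and $\mathbb EC(v)\le ne^{-(n-1)v}$,
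$$\mathbb P(C(v)\ge2)\le\Phi(ne^{-(n-1)v})+O(\ell n^{-0.9}).$$
This also holds for $v<a$, where the argument of $\Phi$ exceeds $n^{0.1}$. Integrate over $[0,b]$. With $\gamma$ denoting Euler's constant, we get
$$\mathbb E[q_\tau^2/2;\ q_\tau\le b_\tau]\le\frac1{n-1}\int_0^n\frac{\Phi(\lambda)}\lambda\,d\lambda+o(\kappa)=\frac{\ell+\gamma-1}n+o(\kappa).$$
By Lemma 3, the cubic term in $\Psi_\tau$ subtracts at least $(1-o(1))(2a)^{3/2}/6$, which exceeds $0.4\kappa$ for large $n$.

On the other hand, $-n\log(1-q_\pi)$ is the second largest of $n$ independent standard exponentials. Its mean is $\sum_{k=2}^n1/k$ and its second moment is $O(\ell^2)$. So $\mathbb Eq_\pi=(\ell+\gamma-1)/n+O(\ell^2/n^2)$, which proves the inequality in (3).

Finally, given which row maximin chooses and all the other rows, the entries of the chosen row are uniform on $[q_\pi,1]$. This gives the formula for $g(\pi)$. ∎

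**Lemma 6.** *For $\sigma\in\{alt,com\}$, $\mathbb E[w_\sigma(1)w_{reg}(1)]=O(n^{-2})$.*

*Proof.* Let $X'$ be $X$ without row and column 1. Let $M'_j$ be its column maxima and $\zeta_\sigma,\zeta_{reg}$ its highest scores. By Lemma 3 we may restrict to the event that $X$ and $X'$ are typical. If both types can choose row 1, then one of the following holds:

- (i) row 1 is a contender for both types, and for one of them a highest-scoring row $i$ of $X'$ has a lower score in $X$;
- (ii) the two scores of row 1 are at least $\zeta_\sigma$ and $\zeta_{reg}$, respectively.

In case (i), row $i$ is a contender in $X'$. Its score can drop only if $Z^\sigma_{i1}<b_\sigma$, or $X_{i1}<2b$, or some $j\ge2$ has $X_{ij}<2b$ and $X_{1j}>1-b$. After relabeling, these are conditions on the top-left $3\times3$ block. By Lemma 4 and a union bound over $i$ and $j$, case (i) has probability $O(n^{-2.7}(nb+n^2b^2))=o(n^{-2})$.

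For case (ii), put
$$\beta_j(\zeta)=(\zeta-1+M_j')^+,\qquad P_1=e^{-(n-1)\zeta_\sigma^2/2},\qquad P_2(\zeta)=e^{-\sum_{j\ge2}\beta_j(\zeta)}.$$
For each $j\ge2$ we need $Z^\sigma_{1j}\ge\zeta_\sigma$ and $X_{1j}\ge\beta_j(\zeta_{reg})$. Given a typical $X'$, these conditions are independent across $j$. They fail with probabilities $\zeta_\sigma^2/2$ and $\beta_j(\zeta_{reg})$, and fail together with probability $O(b^{3/2})=o(1/n)$. So (ii) has conditional probability at most
$$2P_1P_2(\zeta_{reg})\le P_1^2+P_2(\zeta_{reg})^2.$$
It remains to show that $nP_1$ and $nP_2(\zeta_{reg})$ have bounded second moments on the event that $X'$ is typical.

On that event, $nP_1\le ne^{-(n-1)a}\le2n^{0.1}$. For $1\le\lambda\le ne^{-(n-1)a}$, the inequality $nP_1>\lambda$ says that no row of $X'$ has score at least $\sqrt{2v}$, where $v=\log(n/\lambda)/(n-1)\in[a,b]$. The expected number of such rows is at least $\lambda/2$. The Poisson estimate of Lemma 5 applies to $X'$ with the same proof, and gives
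$$\mathbb P(nP_1>\lambda)\le e^{-\lambda/2}+O(\ell n^{-0.9}).$$
The second moment is therefore $O(1+\ell n^{-0.7})=O(1)$.

For $P_2$, condition on the values and positions of the $M'_j$, all above $1-b$. The other entries are independent and uniform on $[0,M'_j]$. For $0\le\zeta\le2b$, each row therefore has $reg$-score at least $\zeta$ independently, with probability at least
$$\prod_j\big(1-\beta_j(\zeta)/M_j'\big)\ge P_2(\zeta)/2,$$
where we used $nb^2\to0$. On $[0,2b]$, $P_2$ falls continuously from 1 to below $1/n$. For $1\le\lambda<n$, choosing $\zeta$ with $nP_2(\zeta)=\lambda$ shows that $nP_2(\zeta_{reg})>\lambda$ has conditional probability at most $(1-\lambda/(2n))^{n-1}\le e^{-\lambda/4}$. This second moment is bounded too. ∎

**Proof of Proposition 3.** By symmetry among the actions, $U(\sigma,\tau)-\frac12=\mathrm{Off}(\sigma,\tau)+\mathrm{Diag}(\sigma,\tau)$, where
$$\mathrm{Off}(\sigma,\tau)=n(n-1)\,\mathbb E[(X_{12}-\tfrac12)w_\sigma(1)w_\tau(2)],$$
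$$\mathrm{Diag}(\sigma,\tau)=n\,\mathbb E[(X_{11}-\tfrac12)w_\sigma(1)w_\tau(1)].$$
By Lemma 3, atypical matrices contribute $O(n^{-8})$ to each estimate below.

*Step 1: resetting a pair of entries.* Write $x=X_{12}$, $y=X_{21}$ and $W=w_\sigma(1)w_\tau(2)$. Let $X^0$ be $X$ with $x$ and $y$ replaced by $\frac12$, and mark its quantities by a superscript 0.

Suppose $X^0$ is typical. Restoring $x$ and $y$ can only lower scores. For each type, some contender outside rows 1 and 2 remains a contender; for $reg$, take a $\pi$-contender. Hence $W=0$ unless row 1 is a $\sigma$-contender and row 2 a $\tau$-contender in $X^0$. Call such a typical $X^0$ *relevant*. By Lemma 4, this has probability $O(n^{-1.8})$.

No score changes at all if $(x,y)$ lies in
$$Q=\{(x,y)\in[2b,1-b]^2:\ x+y\ge\sqrt{2b},\ |x-y|\le1-\sqrt{2b}\},$$
whose area is $|Q|=1-O(b)$. For typical $X^0$ it follows that
$$H:=\mathbb E[(x-\tfrac12)W\mid X^0]=\mathbb E[(x-\tfrac12)(W-W^0)\mid X^0]=O(b).$$
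Consequently, for all $\sigma$ and $\tau$,
$$\mathrm{Off}(\sigma,\tau)=O(\ell n^{-0.8}).\tag{4}$$
Since scores are unchanged on $Q$ and $\sum_{i\ne j}w_\sigma(i)w_\tau(j)\le1$, we also have, for $\rho\in\{alt,com\}$,
$$n(n-1)\,\mathbb E[W^0\psi(q^0_\rho);\ X^0\text{ typical}]\le\Psi_\rho/|Q|=\Psi_\rho+o(\kappa).\tag{5}$$

*Step 2: removing interactions.* Let $(\sigma,\tau)$ be $(alt,reg)$, $(com,reg)$ or $(\pi,com)$. Call a relevant $X^0$ *clean* if

- row 1 is not a $\tau$-contender and row 2 is not a $\sigma$-contender, and
- when $\tau=reg$, no $reg$-contender has an entry below $2b$ in column 1 or 2.

By Lemma 4, the probability that $X^0$ is relevant and violates the first condition is $O(n^{-2.7})$. Violations of the second by row 2, or by a row $k\ge3$, add $O(bn^{-1.8}+nb\,n^{-2.7})$. So $X^0$ is relevant but not clean with probability $O(\ell n^{-2.7})$. As $H=O(b)$ and $\ell^2n^{-1.7}=o(\kappa)$,
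$$\mathrm{Off}(\sigma,\tau)=n(n-1)\,\mathbb E[H;\ X^0\text{ clean}]+o(\kappa).\tag{6}$$
For clean $X^0$, row 1 is the only $\sigma$-contender whose score depends on $(x,y)$. Therefore, almost surely,
$$w_\sigma(1)=w^0_\sigma(1)\,\mathbf 1\{Z^\sigma_{12}>q^0_\sigma\}.\tag{7}$$

*Step 3: the regret type is stable.* Let $\sigma\in\{alt,com\}$ and $\tau=reg$. For clean $X^0$, row 2 is the only $reg$-contender whose score can change, and that score depends only on $y$. Thus $w_{reg}(2)$ is a function of $y$ bounded by $w^0_{reg}(2)$.

For each $y$, the integral of $(x-\frac12)\mathbf 1\{Z^\sigma_{12}>q^0_\sigma\}$ over $x$ is nonnegative, because the indicator is nondecreasing in $x$. So (7) gives $H\le W^0\psi(q^0_\sigma)$. By (5) and (6),
$$\mathrm{Off}(\sigma,reg)\le\Psi_\sigma+o(\kappa).$$

For the diagonal term, let $X^*$ be $X$ with $X_{11}$ replaced by $\frac12$, and suppose it is typical. Put $D=w_\sigma(1)w_{reg}(1)$, with value $D^*$ in $X^*$.

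- If $\sqrt b\le X_{11}\le1-b$, then $D=D^*$.
- If $X_{11}<\sqrt b$, only the scores of row 1 can fall, so $0\le D\le D^*$.
- If $X_{11}>1-b$, then $D=D^*=0$ unless row 1 is a contender for both types in $X^*$.

The first case and Lemma 6 give $\mathbb E[D^*;\,X^*\text{ typical}]=O(n^{-2})$. Using Lemma 4 for the third case,
$$\mathrm{Diag}(\sigma,reg)=n\,\mathbb E[(X_{11}-\tfrac12)(D-D^*)]=O(\sqrt b/n+bn^{-0.8})=o(\kappa).$$
Now (3), Lemma 1 and Proposition 1 give, for large $n$,
$$U(\sigma,reg)\le g(\pi)-\kappa/4<g(\pi)=U(\pi,reg)<U(reg,reg).$$

*Step 4: the altruistic type is stable.* For $\sigma\ne alt$, Lemma 4 gives $\mathrm{Diag}(\sigma,alt)=O(n^{-0.8})$. With (4), this yields $U(\sigma,alt)=\frac12+O(\ell n^{-0.8})$.

Given a typical $X^*$, the weight $w_{alt}(1)^2$ is nondecreasing in $X_{11}$ and vanishes for $X_{11}<a_{alt}/2$. Hence
$$\mathbb E[(X_{11}-\tfrac12)w_{alt}(1)^2\mid X^*]\ge\frac{a_{alt}}4\,\mathbb E[w_{alt}(1)^2\mid X^*].$$
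Almost surely at most two rows share a score, so $\sum_iw_{alt}(i)^2\ge\frac12$. Together with (4),
$$U(alt,alt)\ge\tfrac12+a_{alt}/8-O(\ell n^{-0.8}).$$
Since $a_{alt}$ is of order $\sqrt{\ell/n}$, this exceeds $U(\sigma,alt)$ for large $n$.

*Step 5: the other two types are unstable.* Proposition 1 gives $U(reg,\pi)>U(\pi,\pi)$.

The competitive type almost surely chooses a unique row, and ignores the diagonal. So $U(com,com)=\frac12$. We show that $U(\pi,com)>\frac12$. First, $\mathrm{Diag}(\pi,com)\ge0$, since $w_\pi(1)$ is nondecreasing in $X_{11}$ and $w_{com}(1)$ does not depend on it.

For clean $X^0$, (7) and its analogue for row 2 give
$$W=W^0\,\mathbf 1\{x>q^0_\pi\}\,\mathbf 1\{1+y-x>q^0_{com}\}.$$
The two excluded regions are disjoint, as one has $x$ near 0 and the other has $x$ near 1. Integrating,
$$H=W^0\big[\tfrac12q^0_\pi-\tfrac12(q^0_\pi)^2-\psi(q^0_{com})\big].$$
In (6), the last term is controlled by (5). The quadratic term contributes $O(b^2)=o(\kappa)$ by the same argument.

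For the first term, let $B$ be the event that $X^0$ is clean and $(x,y)\in Q$. Lemma 4 and Steps 1 and 2 give
$$n\,\mathbb E[w_\pi(1)w_{com}(1)]+n(n-1)\,\mathbb E[W;B^c]=O(\ell n^{-0.7}).$$
Now use $\sum_{i,j}w_\pi(i)w_{com}(j)=1$, the bound $q_\pi<2b$ for typical $X$, and the equality $Wq_\pi=W^0q_\pi^0$ on $B$. These give
$$n(n-1)\,\mathbb E[W^0q^0_\pi;\ X^0\text{ clean}]\ge\mathbb Eq_\pi-O(b\ell n^{-0.7})=\mathbb Eq_\pi-o(\kappa).$$
By (3), it follows that
$$U(\pi,com)-\tfrac12\ge\tfrac12\mathbb Eq_\pi-\Psi_{com}-o(\kappa)\ge\kappa/3-o(\kappa)>0.\qquad∎$$

### C. Integer payoffs

**Proof of Corollary 1.** Fix $n$ and let $X$ have uniform entries on $[0,1]$. Up to a common scale factor, $X^{(N)}=\lfloor(N+1)X\rfloor/(N+1)$ has the required integer payoffs. Its scores converge to those of $X$, so strict inequalities between scores persist for large $N$.

Almost surely, the only ties in $X$ are between two rows $i,j$ whose altruistic scores are both attained, uniquely, at $X_{ij}+X_{ji}$. These ties also persist. Thus every type eventually makes the same choices in $X^{(N)}$ as in $X$.

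By bounded convergence, all sixteen values $U(\sigma,\tau)$ converge. The conclusions follow from the finitely many strict inequalities established for Propositions 1 and 3. ∎

**Proof of Proposition 4.** Use the utilities of Section 4, and put
$$p=\frac1{N+1},\qquad\mu=\frac N2,\qquad z=1-p^2,\qquad\delta=\frac{p^2\mu}z,\qquad\varepsilon=nz^{n-1}.$$
Call a row *$\tau$-special* if its score exceeds the lowest possible one, which is 0 for $\pi$ and $alt$, and $-N$ for $reg$ and $com$. A type with no special row randomizes uniformly over all rows. A type with exactly one special row plays it. A given row is special with the following probabilities:

| $\pi$ | $reg$ | $alt$ | $com$ |
|---|---|---|---|
| $(1-p)^n$ | $(1-p+p(1-p)^{n-1})^n$ | $(1-p)z^{n-1}$ | $z^{n-1}$ |

The first two are $O((1-p)^n)$. Since $1-p<z$, a $\pi$-special or $reg$-special row exists with probability $o(\varepsilon/n)$.

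Let $T$ count the pairs $(i,\rho)$ with $\rho\in\{alt,com\}$ and row $i$ $\rho$-special. Two such pairs occur together with probability at most $z^{2(n-2)}$ if their rows differ, and at most $(1-2p^2)^{n-1}\le z^{2(n-1)}$ if their rows agree. Hence $\mathbb E[T(T-1)]=O(\varepsilon^2)$.

Let $\bar X$ be the average entry of $X$. It is the payoff when both players randomize uniformly, and its mean is $\mu$. Let $V_{i,\rho}$ be the payoff of $\sigma$ against $\tau$, given $X$, when type $\rho$ plays row $i$ and all other types randomize uniformly. As payoffs are bounded, the estimates above give
$$U(\sigma,\tau)-\mu=\sum_i\sum_{\rho\in\{alt,com\}}\mathbb E[V_{i,\rho}-\bar X;\ \text{row $i$ is $\rho$-special}]+o(\varepsilon).$$

Conditioning on row $i$ being $alt$-special excludes $X_{ii}=0$ and, for $j\ne i$, excludes $(X_{ij},X_{ji})=(0,0)$. The conditional means are $\mu/(1-p)$ for $X_{ii}$, and $\mu+\delta$ for both $X_{ij}$ and $X_{ji}$.

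Conditioning on row $i$ being $com$-special excludes $(X_{ij},X_{ji})=(0,N)$. The conditional means are $\mu$ for $X_{ii}$, $\mu+\delta$ for $X_{ij}$, and $\mu-\delta$ for $X_{ji}$.

In both cases the conditional mean of $\bar X$ is $\mu+O(1/n)$. Therefore $(U(\sigma,\tau)-\mu)/(\varepsilon\delta)$ converges to the following table, with $\sigma$ as the row type:

| | $\pi$ or $reg$ | $alt$ | $com$ |
|---|---|---|---|
| $\pi$ or $reg$ | $0$ | $1-p$ | $-1$ |
| $alt$ | $1-p$ | $1/p-p$ | $-p$ |
| $com$ | $1$ | $2-p$ | $0$ |

Since $1/p\ge3$, for large $n$ each of $alt$ and $com$ is the unique best reply to itself, while $com$ invades both $\pi$ and $reg$. ∎
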